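# MARKOV DECISION PROCESSES WITH EXPONENTIAL UTILITY AND A DISCOUNT FACTOR GIVEN IN BINARY: APPROXIMATION IS PSPACE-HARD

Claude

*Autonomous unpublished manuscript*

Finite Markov decision processes are considered under the expected exponential utility of total discounted return. All data, including the discount factor $\beta$, are rational and written in binary. Let $H=1/(1-\beta)$ and let the rewards lie in $[-1,1]$, so that every certainty equivalent lies in $[-H,H]$. For each fixed risk aversion $\lambda>0$ and each $\delta>0$, it is PSPACE-hard to find the optimal certainty equivalents to within $H^{1-\delta}$. It is also PSPACE-hard to find the first action of a policy that is this close to optimal. Polynomial space suffices for any rational $\lambda$ and any accuracy given in binary. Deciding whether an action is exactly optimal is EXPTIME-hard, even when the total return is bounded by 1 and $\lambda$ is any prescribed rational in $(0,1]$.

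**1. Introduction.** This paper determines the complexity of approximating optimal risk averse policies in finite discounted Markov decision processes. Jaquette [8] showed that a stationary policy, which he called moment optimal, maximizes expected exponential utility when the aversion to risk is small enough. How small depends on the process. We ask whether a good policy can be found efficiently when the aversion is prescribed.

With no aversion to risk, linear programming solves the problem exactly in polynomial time, even when $\beta$ is given in binary. We show that any fixed positive aversion changes this. With $\beta$ in binary and rewards in $[-1,1]$, no polynomial time algorithm improves the trivial error bound $H=1/(1-\beta)$ by any power of $H$, unless $\mathrm{P}=\mathrm{PSPACE}$.

Section 2 gives the notation and discusses earlier work. The main result is proved in Section 3, and the matching upper bound in Section 4. Section 5 treats exact optimization with arbitrarily slight aversion. Section 6 returns to moment optimality.

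**2. Preliminaries.** There are finitely many states, each with finitely many actions. Action $a$ in state $i$ earns $r(i,a)$ and leads to state $j$ with probability $p_{ij}(a)$. A policy $\pi$ chooses each action as a function of the history. The total return is

$$R=\sum_{t\ge0}\beta^t r(X_t,a_t),\qquad 0<\beta<1,$$

and we put $H=1/(1-\beta)$. The rewards, the probabilities and $\beta$ are rational, and the size of a process is the length of its binary description.

Let $\lambda>0$. Maximizing the expected utility $-E e^{-\lambda R}$ is the same as maximizing the *certainty equivalent* $-\lambda^{-1}\log E e^{-\lambda R}$. We denote its supremum from state $i$ by $V(i)$, and its supremum over the policies that begin with $a$ by $Q(i,a)$. A policy is *$\varepsilon$-optimal* at $i$ if its certainty equivalent is at least $V(i)-\varepsilon$.

For $0\le x\le1$ and a bounded random variable $Y$, define

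$$v_i(x)=\sup_\pi\Big\{-\frac1{\lambda H}\log E_i^\pi e^{-\lambda xR}\Big\},\qquad C[Y]=-\frac1{\lambda H}\log Ee^{-\lambda HY}.$$

Thus $V(i)=Hv_i(1)$. The variable $x$ stands for $\beta^t$, and it decreases as time passes. The optimality equation ([4], [9], and Theorem 3.1 of [2]) reads

$$v_i(x)=\max_a\big\{x\,r(i,a)/H+C[v_J(\beta x)]\big\},\tag{2.1}$$

where $J$ has distribution $p_{i\cdot}(a)$. Directly from the definition, for every $y$,

$$\inf Y\le C[Y]\le y+\frac1{\lambda H}\log\frac1{P(Y\le y)}.\tag{2.2}$$

If the rewards lie in $[-1,1]$, then $|R|\le H$, and hence

$$v_i(0)=0,\qquad |v_i(x)-v_i(y)|\le|x-y|.\tag{2.3}$$

Jaquette [9] showed that some optimal policy is stationary from some time on. Bäuerle, Pitera and Stettner [2] give a corrected proof. Hau, Petrik and Ghavamzadeh [6] approximate an optimal policy by backward recursion. The number of steps grows at least linearly with $H$, which may be exponential in the size of the process. No such dependence is needed for expected return [14].

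Hardness results are known for mean and variance criteria [13] and for a broad class of utility functions [3]. Under those criteria the best action can depend on the reward already accumulated. Under exponential utility it depends only on the state and the time, and we know of no earlier hardness result of the present kind for it.

Two ideas used in Section 3 come from earlier work. That exponential utility makes chance behave like an opponent goes back to Jacobson [7]. Fearnley, Ibsen-Jensen and Savani [5] encoded truth assignments by positions of a clock to prove that one-clock priced timed games are PSPACE-hard. Such games have a deadline and allow lump costs on moves. Our model has no deadline, and a single bounded reward is negligible on the scale $H$. We therefore build the clock from the decline of the effective aversion $\lambda\beta^t$, and carry out the computation with running rewards alone.

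**3. Approximation is PSPACE-hard.** We prove the following theorem.

**THEOREM 1.** *Fix $\lambda>0$ and $\delta>0$. Consider processes with rewards in $[-1,1]$, at most two actions in each state, and all data, including $\beta$, given in binary. Each of the following tasks is PSPACE-hard:*

(i) *computing the numbers $V(i)$ to within $H^{1-\delta}$;*

(ii) *finding, for a given state, the first action of some policy that is $H^{1-\delta}$-optimal at that state.*

The proof has three parts. We describe functions that the $v_i$ can approximate when $H$ is large. We then use these functions to represent subsets of the line. Finally we evaluate a quantified Boolean formula by operations on those subsets.

Put

$$\kappa(y)=-\frac{\log\cosh(\lambda y/2)}{\lambda y},\qquad K(x)=\int_0^x\kappa(y)\,dy.$$

Since $\log\cosh$ is strictly convex, $\kappa$ decreases strictly from $\kappa(0+)=0$. Also $\kappa\ge-1/2$.

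A *network* is a finite list of functions on $(0,1]$, called *nodes*. Each node has one of the following forms, where $g$ and $h$ are earlier nodes and $\rho\in[-1/2,1/2]$ is rational:

(a) $\rho x$ or $\rho x+K(x)$;

(b) $\max(g,h)$ or $\min(g,h)$;

(c) $\displaystyle W_\rho[g](x)=\sup_{0<z\le x}\{g(z)+\rho(x-z)\}$;

(d) $\displaystyle W_\rho[g,h](x)=\sup_{0<z\le x}\min\Big\{g(z)+\rho(x-z),\ \inf_{z<y\le x}\big(h(y)+\rho(x-y)\big)\Big\}$.

An empty infimum is $+\infty$. In (c) the decision maker earns at rate $\rho$ until choosing to move to $g$. In (d) an opponent may cut the wait short and impose $h$.

**LEMMA 3.1.** *Given a network with $\nu$ nodes and an integer $H\ge2$, one can construct in polynomial time a process with $\beta=1-1/H$, rewards in $[-1,1]$, and at most two actions in each state, with the following property. Each node $f$ has a state, also denoted $f$, for which*

$$\sup_{0<x\le1}|v_f(x)-f(x)|\le\nu e_H,\qquad e_H=\frac4H+\frac{2\log H}{\lambda H}.$$

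**PROOF.** The operations (b), (c) and (d) do not increase distances in the supremum norm. It therefore suffices to realize each node with error at most $e_H$ when $g,h$ are replaced by $v_g,v_h$ in its definition. Fix $x$ and put $x_k=\beta^kx$, so that $x_k-x_{k+1}=x_k/H\le1/H$.

(a) An absorbing state with reward $\rho$ has $v(x)=\rho x$. For the second form take two states with rewards $\rho+1/2$ and $\rho-1/2$, each leading to either of the two with probability $1/2$. By independence, the first has

$$v(x)=\rho x+\frac{x}{2H}+\sum_{k\ge1}(x_k-x_{k+1})\kappa(x_k).$$

Replacing $x/(2H)$ by $(x_0-x_1)\kappa(x_0)$ changes this by at most $1/H$. The resulting Riemann sum is within $1/(2H)$ of $K(x)$, since $\kappa$ is monotone with values in $[-1/2,0]$.

(b) For the maximum use reward 0 and two actions, leading to $g$ and to $h$. For the minimum use reward 0 and one action, leading to $g$ and $h$ with equal probabilities. By (2.1)–(2.3) the error is at most $1/H+(\log2)/(\lambda H)$.

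For the remaining cases write

$$\hat g(y)=v_g(y)+\rho(x-y),\qquad \hat h(y)=v_h(y)+\rho(x-y).$$

Both functions have Lipschitz constant at most 2, and both equal $\rho x$ at $y=0$.

(c) Use two actions with reward $\rho$. One leads to $g$ and the other stays in the present state. Iterating (2.1) and using (2.3) gives $v(x)=\sup_{k\ge1}\hat g(x_k)$. This is within $2/H$ of the required supremum.

(d) Use the same two actions, except that the second now stays with probability $\beta$ and leads to $h$ with probability $1/H$. Iteration gives $v(x)=\sup_{k\ge1}C[Y_k]$, where $Y_k$ is the outcome of using the second action for $k-1$ periods and then the first. That is, $Y_k$ equals $\hat h(x_j)$ with probability $\beta^{j-1}/H$ for $1\le j<k$, and equals $\hat g(x_k)$ with probability $\beta^{k-1}$. Put

$$F=\sup_{0<z\le x}\min\Big\{\hat g(z),\inf_{z<y\le x}\hat h(y)\Big\}.$$

Given $z$, take the least $k\ge1$ with $x_k\le z$. Then $z-x_k\le1/H$, and $x_j>z$ for $1\le j<k$. The first inequality of (2.2) gives $v(x)\ge F-2/H$.

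For the reverse inequality, note first that $C[Y_1]\le\hat g(x)+2/H\le F+2/H$. Now let $k\ge2$. Let $l$ be the largest integer with $l\le k$ and $\beta^{l-1}\ge1/H$, so that $l\ge2$, and put $z=x_l$.

Each outcome $\hat h(x_j)$ with $1\le j<l$ has probability at least $H^{-2}$. Every point of $(z,x]$ is within $1/H$ of one of these $x_j$.

The remaining outcomes have total probability $\beta^{l-1}\ge1/H$, and none exceeds $\hat g(z)+4/H$. Indeed, if $l=k$ the only one is $\hat g(z)$. If $l<k$ then $z<1/H$, and all values of $\hat g$ and $\hat h$ on $(0,z]$ are within $2/H$ of $\rho x$.

The second inequality of (2.2) now gives $C[Y_k]\le F+e_H$. ∎

We next fix three constants that depend only on $\lambda$. Choose a rational $b\in(0,1/4]$ with $b\le-2K(1/2)$. Since $K(x)/x$ decreases strictly from 0, there is a unique $x^*\in(0,1/2]$ with $K(x^*)=-bx^*$, and $\kappa(x^*)<-b$. Choose a rational $c\in(0,1/8]$ with $\kappa(x^*)+b\le-2c$. By concavity,

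$$K(x)+bx\ge0\quad(x\le x^*),\qquad K(x)+bx\le-2c(x-x^*)\quad(x\ge x^*).\tag{3.1}$$

The construction will use $b$ and $c$, but it does not need the value of $x^*$.

Let $L$ be a positive integer. We describe a node $f$ by its *profile* $\sigma$, defined by

$$x=x^*(1+u/L),\qquad f(x)=cx^*(1+\sigma(u)).\tag{3.2}$$

The range of $u$ is an interval with left endpoint $-L$, and it contains $[0,L]$. The change of variables preserves maxima and minima. If $\rho=cL\theta$, then (c) and (d) keep their form for profiles, with $\theta$ in place of $\rho$. We call $\theta$ the *slope* of the operation. Any rational slope with $|\theta|L\le1$ is allowed.

**LEMMA 3.2.** *Let $\alpha$ and $\theta$ be rational, with $|\alpha|+|\theta|L\le1$. There is a network of four nodes whose last profile is at most $\alpha+\theta u$ everywhere, with equality for $u\ge0$.*

**PROOF.** Put $\rho_0=c(1+\alpha)$ and $\rho=cL\theta$. Then $0\le\rho_0\le1/4$ and $0\le\rho_0-\rho\le2c$. Let

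$$g(x)=\min\{\rho_0x,\ (\rho_0+b)x+K(x)\}.$$

By (3.1), $g(x)-\rho x$ equals $(\rho_0-\rho)x$ for $x\le x^*$, and is at most $(\rho_0-\rho)x^*$ for $x\ge x^*$. Hence

$$W_\rho[g](x)=\rho x+(\rho_0-\rho)\min(x,x^*).$$

Substitution in (3.2) gives the assertion. ∎

We call this node the *line* $\alpha+\theta u$.

A *signal* is a finite union, possibly empty, of closed bounded intervals in $[2,\infty)$, each with an even left endpoint and an odd right endpoint. A *pulse* is a signal of the form $[p,p+1]\subset[2,L]$. For an even integer $d$ with $2\le d\le L$, define

$$S\oplus d=S+[0,d],\qquad S\ominus d=\{u:[u-d,u]\subset S\}.$$

These two operations, like union and intersection, take signals to signals. Note that $(S\ominus d)^c=S^c+[0,d]$. A *program* is a list $S_1,\dots,S_m$ in which each signal is a pulse or comes from earlier signals by one of the four operations.

Write $I_\eta(u)=(u-\eta,u+\eta)$. A profile $\sigma$ *shows $S$ with tolerance $\eta$ and margin $\mu$* if, throughout the range of $u$,

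$$\sigma(u)\ge\mu\ \text{ when }I_\eta(u)\subset S,\qquad \sigma(u)\le-\mu\ \text{ when }I_\eta(u)\subset S^c.$$

The property persists if $\eta$ is increased or $\mu$ is decreased.

**LEMMA 3.3.** *Let $\eta,\tau>0$ and $\eta+\tau\le1/4$. Let $E$ and $E'$ both be signals, or both be complements of signals.*

(i) *If $I_\eta(u)\subset E\cup E'$, then $I_\eta(u)\subset E$ or $I_\eta(u)\subset E'$.*

(ii) *If $I_{\eta+\tau}(u)\subset E+[0,d]$, then $I_\eta(u')\subset E$ for some $u'\in[u-d+\tau,u]$. Moreover $u'$ can be chosen equal to $u$ or positive.*

(iii) *If $I_{\eta+\tau}(u)$ is disjoint from $E+[0,d]$, then $I_\eta(u')\subset E^c$ for every $u'\in[u-d-\tau,u]$.*

**PROOF.** Suppose that an open interval $I$ of length less than 1 is covered by a family of intervals. Suppose also that the members are all open with integer or infinite endpoints, or all closed with even left and odd right endpoints. We claim that one member contains $I$.

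If $I$ contains no integer, any member that meets $I$ will do. Otherwise let $n$ be the integer in $I$. In the open case take a member containing $n$. In the closed case with $n$ even, take a member that contains a point of $I$ to the left of $n$. Its right endpoint is odd, so it contains $[n-1,n+1]$. The case of odd $n$ is symmetric. This proves the claim and (i).

For (ii), the claim gives a component of $E$, with endpoints $p<q$, such that

$$p+\eta+\tau\le u\le q+d-\eta-\tau.$$

Here $q-p\ge1$ and $q\ge2$. The point $u'=\min(u,q-\eta)$ has the required properties.

For (iii), suppose that $y\in E\cap I_\eta(u')$. Then $u-d-\eta-\tau<y<u+\eta$, so $[y,y+d]$ meets $I_{\eta+\tau}(u)$, a contradiction. ∎

**LEMMA 3.4.** *Given a program $S_1,\dots,S_m$, put $\tau=1/(4m)$ and $\mu_k=(\tau/(2L))^k$. In time polynomial in $m$ and $\log L$ one can construct a network in which, for each $k$, some profile shows $S_k$ with tolerance $k\tau$ and margin $\mu_k$.*

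**PROOF.** The minimum of the lines $(u-p)/(2L)$ and $(p+1-u)/(2L)$ shows the pulse $[p,p+1]$ with tolerance $\tau$ and margin $\mu_1$.

Suppose that $S_k$ comes from earlier signals. By induction these are shown with tolerance $\eta=(k-1)\tau$ and margin $\mu=\mu_{k-1}$. By Lemma 3.3(i), the maximum of two profiles shows the union and their minimum shows the intersection.

For the other operations let $\sigma$ show $S$. It suffices to obtain tolerance $\eta+\tau$ and margin $\mu\tau/d$, since $\mu\tau/d\ge\mu_k$.

*The signal $S\oplus d$.* Let $\bar\sigma$ be the minimum of $\sigma$ and the constant line $\mu$. Apply (c) with slope $-\mu/d$ to obtain

$$\sigma'(u)=\sup_{z\le u}\Big\{\bar\sigma(z)-\frac\mu d(u-z)\Big\}.$$

If $I_{\eta+\tau}(u)\subset S\oplus d$, take $z=u'$ from Lemma 3.3(ii). This point lies in $S$ and so is positive. Hence $\bar\sigma(z)=\mu$, and $\sigma'(u)\ge\mu\tau/d$.

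If $I_{\eta+\tau}(u)$ is disjoint from $S\oplus d$, then Lemma 3.3(iii) gives $\bar\sigma(z)\le-\mu$ for $u-d-\tau\le z\le u$. For smaller $z$ the term in braces is at most $\mu-\mu(d+\tau)/d$. Hence $\sigma'(u)\le-\mu\tau/d$.

*The signal $S\ominus d$.* Let $\ell$ be the constant line $-\mu$. Apply (d) with slope $\mu/d$ to obtain

$$\sigma'(u)=\sup_{z\le u}\min\Big\{\ell(z)+\frac\mu d(u-z),\ \inf_{z<y\le u}\Big(\sigma(y)+\frac\mu d(u-y)\Big)\Big\}.$$

If $I_{\eta+\tau}(u)\subset S\ominus d$, take $z=u-d-\tau$. Lemma 3.3(iii) with $E=S^c$ shows that $z\in S$, so that $\ell(z)=-\mu$, and that $\sigma\ge\mu$ on $[z,u]$. The first term of the minimum is $\mu\tau/d$ and the second is at least $\mu$. Hence $\sigma'(u)\ge\mu\tau/d$.

If $I_{\eta+\tau}(u)$ is disjoint from $S\ominus d$, apply Lemma 3.3(ii) with $E=S^c$. It gives a point $u'\in[u-d+\tau,u]$ in the domain of the profiles with $\sigma(u')\le-\mu$. For $z\ge u'$ the first term of the minimum is at most $-\mu\tau/d$. For $z<u'$ the second term is at most $-\mu\tau/d$, as the choice $y=u'$ shows. Hence $\sigma'(u)\le-\mu\tau/d$.

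Each step adds a bounded number of nodes. All lines and slopes used are allowed, and their parameters have polynomial length. ∎

Consider now a quantified Boolean formula

$$\Phi=\mathsf Q_{n-1}y_{n-1}\cdots\mathsf Q_0y_0\ \psi(y_0,\dots,y_{n-1}),$$

with $\psi$ in conjunctive normal form. Deciding whether $\Phi$ is true is PSPACE-complete [15]. Take $L=2^{n+2}$.

**LEMMA 3.5.** *In polynomial time one can construct a program whose last signal is a pulse if $\Phi$ is true, and is empty if $\Phi$ is false.*

**PROOF.** Identify an assignment with the integer $k=\sum_jy_j2^j$. To a set $Z$ of assignments associate the signal

$$\langle Z\rangle=\bigcup_{k\in Z}[2k+2,2k+3].$$

This correspondence preserves unions and intersections. Suppose that $Z$ lies in one residue class modulo $d=2^{j+1}$, where $j<n$. The pulses of $\langle Z\rangle$ then begin at least $2d$ apart, so they remain disjoint when lengthened by $d$. Therefore

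$$(\langle Z\rangle\oplus d)\ominus d=\langle Z+2^j\rangle.\tag{3.3}$$

Let $Y_{j,e}$ be the set of assignments with $y_j=e$. To construct it, start from $Z=\{e2^j\}$. For $l=n-1,\dots,0$, omitting $l=j$, replace $Z$ by $Z\cup(Z+2^l)$. Before step $l$ the elements of $Z$ differ by multiples of $2^{l+1}$, so (3.3) applies. Unions and intersections of the $Y_{j,e}$ then give the set $Z_0$ of assignments satisfying $\psi$.

If $\mathsf Q_j$ is existential, put

$$Z_{j+1}=\big((Z_j\cap Y_{j,0})+2^j\big)\cup(Z_j\cap Y_{j,1}).$$

If it is universal, replace the union by an intersection. By induction, $Z_j$ consists of the assignments in which $y_0=\dots=y_{j-1}=1$ and the remaining variables satisfy $\mathsf Q_{j-1}y_{j-1}\cdots\mathsf Q_0y_0\,\psi$. In particular $Z_j\cap Y_{j,0}$ lies in one class modulo $2^{j+1}$, and (3.3) applies again.

Finally, $Z_n=\{2^n-1\}$ if $\Phi$ is true, and $Z_n$ is empty otherwise. The program has $O(n^2+|\psi|)$ steps. ∎

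**PROOF OF THEOREM 1.** Apply Lemma 3.4 to the program of Lemma 3.5, and let $g$ be the node that shows the last signal. If $\Phi$ is true, the profile of $g$ is at least $\mu_m$ at the midpoint of the pulse. If $\Phi$ is false, it is at most $-\mu_m$ everywhere.

Add the node $f=W_0[g]$, and let $h$ be the constant line 0. Then $f(1)=\sup g$ and $h(1)=cx^*$. With $\Delta=cx^*\mu_m$,

$$f(1)-h(1)\ge\Delta\ \text{ if $\Phi$ is true},\qquad f(1)-h(1)\le-\Delta\ \text{ if $\Phi$ is false}.\tag{3.4}$$

Neither $\Delta$ nor the number $\nu$ of nodes depends on $H$. Both $\nu$ and $\log(1/\Delta)$ are bounded by polynomials in the length of $\Phi$. We can therefore take $H=2^N$, with $N$ a fixed polynomial in that length, so that

$$(\nu+1)e_H+H^{-\delta}<\Delta/2.\tag{3.5}$$

Construct the process of Lemma 3.1. Estimates of $V(f)$ and $V(h)$ with error at most $H^{1-\delta}$ differ from $Hf(1)$ and $Hh(1)$ by less than $H\Delta/2$. By (3.4), comparing them decides $\Phi$. This proves (i).

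For (ii), add a state with reward 0 and two actions, leading to $f$ and to $h$. Their $Q$-values are $Hv_f(\beta)$ and $Hv_h(\beta)$. By (2.3), (3.4) and (3.5), these differ by more than $2H^{1-\delta}$, and the first is larger exactly when $\Phi$ is true. Every $H^{1-\delta}$-optimal policy at this state must begin with the better action. ∎

**4. An algorithm that uses polynomial space.** The backward recursion used in [6] supplies the matching upper bound, once its precision is controlled.

**THEOREM 2.** *Let a process and rational numbers $\lambda>0$ and $\varepsilon>0$ be given in binary. In polynomial space one can compute all $V(i)$ and $Q(i,a)$ to within $\varepsilon$. One can also compute the action, at any given state and time, of a policy that is $\varepsilon$-optimal at every state. The running time is polynomial in $H$ and the length of the input.*

**PROOF.** We may assume $\varepsilon\le1$. Let $M\ge1$ bound the absolute values of the rewards, and put $w_t(i)=Hv_i(\beta^t)$. Then $|w_t(i)|\le\beta^tMH$, and (2.1) becomes

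$$w_t(i)=\max_a\Big\{\beta^tr(i,a)-\frac1\lambda\log\sum_jp_{ij}(a)e^{-\lambda w_{t+1}(j)}\Big\}.\tag{4.1}$$

Take an integer $T$ of order $H\log(4MH/\varepsilon)$ with $\beta^TMH\le\varepsilon/4$. Start from the zero vector at time $T$ and apply (4.1) backwards, evaluating each term in braces to within $\varepsilon/(4T)$. That term has Lipschitz constant 1 in $w_{t+1}$ for the supremum norm. The computed values at time 0 therefore have error at most $\varepsilon/2$.

Consider the policy that uses the computed maximizing actions before time $T$ and a fixed rule afterwards. Its values satisfy (4.1) with those actions in place of the maximum. They too are within $\varepsilon/2$ of the computed values, so the policy is $\varepsilon$-optimal.

Each evaluation takes polynomial time. The power $\beta^t$ is found by repeated squaring with rounding. Before exponentiating, subtract the least $w_{t+1}(j)$ for which $p_{ij}(a)>0$. The sum then lies between the least positive transition probability and 1, so polynomially many digits suffice. Only $t$ and two consecutive vectors need be stored. ∎

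Combining this with the proof of Theorem 1 gives the following statement.

**COROLLARY.** *Fix a rational $\lambda>0$ and $0<\delta<1$. Suppose we are given, in binary, a process with rewards in $[-1,1]$ and a state with two actions whose $Q$-values are promised to differ by more than $H^{1-\delta}$. Deciding which action is better is PSPACE-complete.*

Theorem 2 also shows why the binary discount factor is essential. When $H$ is polynomially bounded, approximation takes polynomial time.

**5. Exact optimization is EXPTIME-hard.** In Section 3 the product $\lambda R$ can be large. For exact optimization, hardness remains when the utility is almost linear over the whole range of $R$.

We use a theorem of Balaji, Kiefer, Novotný, Pérez and Shirmohammadi [1]. Suppose we are given a finite process without rewards, states $i$ and $g$, an action $a$, and an integer $T\ge1$ in binary. It is EXPTIME-complete to decide whether some policy that maximizes $P_i(X_T=g)$ begins with $a$. They call this the finite-horizon synchronized-reachability problem. It remains for us to make risk aversion enforce the deadline $T$.

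**THEOREM 3.** *With the data given in binary, deciding whether $Q(i,a)=V(i)$ is EXPTIME-hard. This holds when the rewards lie in $\{-1,0,1\}$ and $|R|\le1$ on every path. The aversion $\lambda$ may be any rational in $(0,1]$, and the reduction takes time polynomial in its length and that of the instance.*

**PROOF.** Take an instance of the problem above. Put

$$\beta=1-\frac1{T+2},\qquad y_t=\lambda\beta^{t+1},\qquad y_\infty=0,\qquad \gamma=\frac{\lambda}{3(T+2)}.$$

Since $\beta^{T+1}>1/3$, we have $|y_t-y_T|\ge\gamma$ for every $t\ne T$, including $t=\infty$.

Give all existing actions reward 0, and add to every state an action *stop*, also with reward 0. It leads to a payment in the next period of $+1$ with probability $p$ and $-1$ otherwise. The process is then absorbed with reward 0. Conditionally on stopping at time $t$, the expectation of $e^{-\lambda R}$ is

$$D_p(t)=pe^{-y_t}+(1-p)e^{y_t}.$$

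The case $t=\infty$ corresponds to never stopping.

For $p^*=e^{y_T}/(2\cosh y_T)$ we have $D_{p^*}(t)=\cosh(y_t-y_T)/\cosh y_T$. Hence

$$D_{p^*}(t)\ge D_{p^*}(T)+\gamma^2/4\qquad(t\ne T).$$

Also $|D_p(t)-D_{p^*}(t)|\le3|p-p^*|$ for all $t$. In polynomial time we can find rationals $p_0<p_1$ in $(0,1)$, both within $\gamma^2/30$ of $p^*$. Use $p_1$ for stopping in state $g$ and $p_0$ elsewhere. Then

$$D_{p_1}(T)<D_{p_0}(T)\le D_{p_e}(t)-\gamma^2/20\qquad(e=0,1;\ t\ne T).$$

Stopping at time $T$, in any state, is thus strictly better than stopping at another time or not at all. An optimal policy stops at time $T$ with probability 1. For a policy that does so,

$$Ee^{-\lambda R}=D_{p_0}(T)-\big(D_{p_0}(T)-D_{p_1}(T)\big)P_i(X_T=g).$$

The optimal first actions of the two problems therefore coincide. ∎

We prove no upper bound for the exact problem. Recognizing a tie requires comparing values of Laplace transforms, and we do not know whether this is decidable in general.

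**6. Moment optimality is at least as hard as testing a determinant.** A policy is moment optimal if it lexicographically maximizes $(ER,-ER^2,ER^3,\dots)$. The algorithm of [8] treats one moment at a time, and it has found all stationary moment optimal policies after some finite number $n^*$ of moments. The hard instances above use a prescribed $\lambda$, so they say nothing about this limiting criterion. There is a different obstacle to proving that algorithm efficient.

*Symbolic determinant identity testing* asks whether a matrix whose entries are $0$, $\pm1$ or variables has determinant identically zero. Finding a deterministic polynomial time algorithm for it is a long-standing problem [10]. Identity testing was used in [11] to compare reward distributions. The following reduction goes in the other direction.

**THEOREM 4.** *Symbolic determinant identity testing reduces in polynomial time to deciding whether two given stationary policies are both moment optimal, with $\beta=1/2$ and rewards in binary. If $n^*$ is bounded by a polynomial in the size of the process, then symbolic determinant identity testing is in $\mathrm P$.*

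**PROOF.** By [12], one can construct in polynomial time a layered directed graph with the following property. Its edges are labelled by $1$, $-1$ or variables $y_1,\dots,y_n$. The determinant $f$ is the sum, over all paths from source to sink, of the product of the labels. Let the graph have $k$ edges, and let these paths have length $m$.

The process walks on this graph and carries a sign. Its only decision is the initial choice of the sign. At a vertex it selects each outgoing edge with probability $1/k$, and with the remaining probability it is absorbed with no further reward. It spends one period on the selected edge, and an edge labelled $-1$ reverses the sign.

Each transient state can be reached from the initial state at only one time, so we may prescribe its discounted reward. Let this be $(m+1)^j$ on an edge labelled $y_j$, let it be 1 at the sink when the sign is negative, and let it be 0 elsewhere.

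Walks that miss the sink contribute equally under the two initial choices. With $z=e^{-\lambda}$, the two Laplace transforms therefore differ by

$$k^{-m}(1-z)\,f\big(z^{m+1},z^{(m+1)^2},\dots,z^{(m+1)^n}\big).$$

Since $f$ has degree at most $m$, distinct monomials give distinct powers of $z$. The two returns have the same moments, and both policies are moment optimal, exactly when $f=0$.

The first $N$ moments can be computed by backward recursion through the layers, in time polynomial in $N$ and the size of the process. If $f\ne0$, one of the first $n^*$ moments must differ. This proves the second assertion. ∎
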